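\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\nG}{n_{\mathcal{G}}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}

\title{A Subspace Acceleration Method with Optimal $O(\epsilon^{-2/5})$ Complexity\\ for Group-Sparse Convex Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of finding an $\epsilon$-stationary point of a smooth convex function plus a group sparsity-inducing regularizer. Curtis, Dai, and Robinson proved an $O(\epsilon^{-(2+p)})$ iteration bound, proportional to the number of groups, for a method that mixes proximal gradient steps with reduced-space Newton steps. Accelerated first-order methods need $O(\epsilon^{-1/2})$ iterations. We give a reduced-space method that needs $O(\epsilon^{-2/5})$ iterations when the Hessian is Lipschitz continuous. The bound involves neither the number nor the sizes of the groups, and it requires neither strong convexity nor nondegeneracy. Each iteration performs one factorization, over $O(\epsilon^{-2/5})$ groups when the method starts at the origin, and meets no nonsmooth subproblem other than group-wise shrinkage. The exponent $2/5$ is optimal among subspace methods, even those that minimize exactly over each subspace. For $\nu$-H\"older Hessians and bounded level sets, we prove upper and lower bounds with the common exponent $\max\{2/5,\,2/(4+3\nu)\}$.
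\end{abstract}

\section{Introduction}

This paper concerns the worst-case cost of group-regularized convex optimization. Let $f:\R^n\to\R$ be convex and twice continuously differentiable, let the groups $\mathcal G_1,\dots,\mathcal G_{\nG}$ partition $\{1,\dots,n\}$, and let $\lambda_1,\dots,\lambda_{\nG}$ be positive. Writing $[x]_i$ for the block of $x$ indexed by $\mathcal G_i$, the problem is
\begin{equation}\label{prob}
\min_{x\in\R^n}\ F(x):=f(x)+r(x),\qquad r(x):=\sum_{i=1}^{\nG}\lambda_i\|[x]_i\|_2 .
\end{equation}
This is the standard model for selecting variables in groups \cite{YL}.

Since solutions tend to have few nonzero groups, it is attractive to take Newton steps on the groups that are safely nonzero and proximal gradient (PG) steps on the others. The method \texttt{FaRSA-Group} of Curtis, Dai, and Robinson \cite{CDR} does this. Their main theorem \cite[Theorem~4.1]{CDR} shows that a stationarity measure falls below $\epsilon$ within $O(\nG\epsilon^{-(2+p)})$ iterations, where $p>0$ is a parameter. This is weaker than what is known for methods that take no Newton steps at all.

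We show that reduced-space Newton steps can improve the worst case. Let $L$ and $M$ be Lipschitz constants of $\nabla f$ and $\nabla^2f$. For a starting point $x_0$ and a solution $x_*$, let $R_1=\sum_i\|[x_0-x_*]_i\|_2$ and $R=\|x_0-x_*\|_2$. Our method finds $x$ with $\dist(0,\partial F(x))\le\epsilon$ in
\begin{equation}\label{headline}
O\Big(1+(LR_1/\epsilon)^{2/5}+(LMR^3/\epsilon^2)^{2/11}\Big)
\end{equation}
iterations, which is of order $\epsilon^{-2/5}$. The radius $R_1$ is the one that the regularizer controls. For example, the logistic regression problems of \cite{CDR} with $x_0=0$ have $R_1\le(\log 2)/\min_i\lambda_i$ in every dimension.

\subsection{State-of-the-art methods}

\textbf{First-order methods.} Running FISTA \cite{BT} and then the method FISTA-G of Lee, Park, and Ryu \cite{LPR} gives an $\epsilon$-stationary point in $O((LR/\epsilon)^{1/2})$ PG steps; see also \cite{LOZ}. To our knowledge, this is the best previous bound for \eqref{prob} that is free of the dimension and that counts PG steps and linear systems.

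Recent work shows that an $\ell_1$ radius can be exploited even when smoothness is Euclidean. On the $\ell_1$ ball, $k$ gradients give an objective error of order $k^{-3}$ for quadratics \cite{Ouy} and, up to logarithms, for smooth convex functions \cite{Log,MBGM}. The same rate appears in our Lemma~\ref{lem:stage}. Those results count oracle calls, with substantial auxiliary problems solved between calls. They also use the ordinary $\ell_1$ norm, which can exceed the group norm by the square root of the group size. This loss is unavoidable: in terms of $R_1$, first-order methods of the usual linear-span type cannot improve on $\epsilon^{-1/2}$ (Theorem~\ref{thm:lower}(ii)).

\textbf{Second-order methods.} Semismooth and effective-set Newton methods \cite{Deng,NVV,ZZST} converge globally, with fast rates that are local or rest on growth conditions. Accelerated proximal Newton methods \cite{CHJJS,Doi,DN,KG,MS} have global rates, the best of which reach objective error $\epsilon$ after $O(\epsilon^{-2/7})$ subproblems. Each subproblem, however, is essentially an instance of \eqref{prob} with quadratic $f$. The standard interior-point bound for it is of order $\sqrt{\nG}$ full-space linear systems, up to a logarithm \cite{NN}. That route gives the better count when $\nG$ is small, whereas \eqref{headline} is aimed at problems with many groups. Width reduction solves grouped least squares with a number of linear systems proportional to $\nG^{1/3}$ and polynomial in the inverse accuracy \cite{CMMP}. Ball acceleration \cite{ball} gives related bounds for other regression problems.

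Our method borrows several devices. The contracted objectives are those of Doikov and Nesterov \cite{DN}. The update is a Bregman proximal extragradient step \cite{SS}, with the regularizer accumulated as in dual averaging \cite{Xiao} and inner points averaged as in gradient sliding \cite{Lan}. Charging inner iterations to the movement of the iterates follows \cite{KG,MS}, and the function $\omega$ below comes from the theory of self-concordance \cite{NN}. The new ingredient is a group-wise prox-function paired with a particular step. Near zero, the prox-function is curved enough for one shrinkage step to be accurate. Away from zero, it grows only linearly, yet keeps one Newton step accurate however heavily $r$ is weighted.

\subsection{Notation and assumptions}

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm. Let $\|x\|_{2,q}:=(\sum_i\|[x]_i\|^q)^{1/q}$ and $\|\lambda\|:=(\sum_i\lambda_i^2)^{1/2}$. Subscripts $\I$ and $\J$ select the subvectors and submatrices that belong to unions of groups. In Sections~\ref{sec:prelim}--\ref{sec:analysis}, $O(\cdot)$ hides absolute constants only. The next assumption is in force throughout.

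\begin{assumption}\label{ass}
The function $f$ is convex and twice continuously differentiable, and \eqref{prob} has a solution $x_*$. Constants $L>0$, $M\ge0$, and $\nu\in[0,1]$ are known such that
\[
\nabla^2f(x)\preceq LI\quad\text{and}\quad\|\nabla^2f(x)-\nabla^2f(y)\|\le M\|x-y\|^\nu\qquad\text{for all }x\ne y.
\]
\end{assumption}

For $\nu=0$ and $M=L$, the second inequality follows from the first. We set
\[
R_q:=\|x_0-x_*\|_{2,q},\quad R:=R_2,\quad\Delta(x):=F(x)-F(x_*),\quad\chi(x):=\dist(0,\partial F(x)).
\]
Note that $R\le R_q$ for $q\in[1,2]$, and that $\chi(x)$ is available in closed form from $\nabla f(x)$.

\subsection{Organization}

Section~\ref{sec:prelim} collects facts about PG steps and the prox-function. Section~\ref{sec:alg} states the method. Section~\ref{sec:analysis} proves the upper and lower complexity bounds, and Section~\ref{sec:conclusion} discusses their scope.

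\section{Preliminaries}\label{sec:prelim}

Apart from the quoted Lemma~\ref{lem:fistag}, the results of this section are proved in Appendix~\ref{app}. The PG step with parameter $\alpha>0$ is $s(x,\alpha):=\prox_{\alpha r}(x-\alpha\nabla f(x))-x$.

\begin{lemma}\label{lem:pg}
\emph{(i)} For all $x$ and $\alpha>0$, the step $s=s(x,\alpha)$ satisfies $\|s\|\le\alpha\chi(x)$ and $\chi(x+s)\le(L+1/\alpha)\|s\|$.

\emph{(ii)} The vector $g_0:=-Ls(x_0,1/L)-\nabla f(x_0)$ lies in $\partial r(0)$, and $r(x_*)-g_0^Tx_*\le LR^2/4$.
\end{lemma}

The measure $\max\{\chi^{\rm cg},\chi^{\rm pg}\}$ of \cite{CDR} lies between $\|s(x,\alpha)\|/\sqrt2$ and $\|s(x,\alpha)\|$, where $\alpha\le1$. Hence a point with $\chi(x)\le\epsilon$ is also an $\epsilon$-approximate solution in their sense. The next result converts a small objective error into a small value of $\chi$.

\begin{lemma}[{\cite[Theorem 1]{LPR}}]\label{lem:fistag}
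Given $\bar x$ and an integer $K\ge1$, FISTA-G takes $K+1$ PG steps with parameter $1/L$, each from an affine combination of earlier points, and returns $x$ with $\chi(x)^2\le264L\,\Delta(\bar x)/(K+2)^2$.
\end{lemma}

For a finite convex function $\phi$ with conjugate $\phi^*$, define the Fenchel--Young gap
\[
D_\phi(z,v):=\phi(z)+\phi^*(v)-v^Tz=\sup_y\{\phi(z)-\phi(y)+v^T(y-z)\}\ge0 .
\]
If $v\in\partial\phi(w)$, it equals the Bregman distance $\phi(z)-\phi(w)-v^T(z-w)$. It is additive over blocks when $\phi$ is separable, and the supremum formula gives
\begin{equation}\label{subadd}
D_{\phi_1+\phi_2}(z,v_1+v_2)\le D_{\phi_1}(z,v_1)+D_{\phi_2}(z,v_2).
\end{equation}

Let $\omega(t):=t-\log(1+t)$ for $t>-1$. Integrating $\omega'(t)=t/(1+t)$ yields
\begin{equation}\label{omega}
\omega(t)\ge\frac{t^2}{2(1+|t|)}\qquad\text{and}\qquad\sup_{t>-1}\{\varepsilon t-\omega(t)\}=\omega(-\varepsilon)\le\varepsilon^2\ \text{ for }|\varepsilon|\le\tfrac12 .
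\end{equation}
In particular,
\begin{equation}\label{omega2}
\omega(t)\le\tfrac1{12}\quad\Longrightarrow\quad t^2\le3\omega(t).
\end{equation}
For $\tau,\rho>0$, we use on each block the kernel $\kappa(z):=\tau\,\omega(\|z\|/\rho)$.

\begin{lemma}\label{lem:kernel}
The function $\kappa$ is twice continuously differentiable with $0\prec\nabla^2\kappa\preceq(\tau/\rho^2)I$. For all blocks $z,w,e$ and all $q\in[1,2]$, the following hold.
\begin{itemize}
\item[(i)] $\tau\,\omega\big(\|z-w\|/(\rho+\|w\|)\big)\le D_\kappa(z,\nabla\kappa(w))\le2\tau(\|z-w\|/\rho)^q$.
\item[(ii)] If $\|e\|(\rho+\|w\|)\le\tau/2$, then $D_\kappa(w,\nabla\kappa(w)+e)\le\|e\|^2(\rho+\|w\|)^2/\tau$.
\end{itemize}
\end{lemma}

The last lemma bounds the error of a Newton linearization on a block of norm at least $\rho$. The bound does not depend on the weight $\Lambda$, which is essential later.

\begin{lemma}\label{lem:newton}
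Let $\gamma:=\Lambda\|\cdot\|+\kappa$ with $\Lambda\ge0$. If $\|w\|\ge\rho$ and $D_\gamma(u,\nabla\gamma(w))=\vartheta\tau$ with $\vartheta\le1/400$, then
\[
D_\gamma\big(u,\nabla\gamma(w)+\nabla^2\gamma(w)(u-w)\big)\le64\,\vartheta^2\tau .
\]
\end{lemma}

\section{Proposed Algorithm Framework}\label{sec:alg}

The method consists of a main loop and two subroutines. By an \emph{iteration} we mean either one PG step or one completed pass through the while loop of Algorithm~\ref{alg:stage}.

\subsection{Main algorithm (Algorithm~\ref{alg:main})}

The main loop doubles a horizon $T$, so no estimate of the distance to $x_*$ is needed. For each $T$, it tries to reduce the objective error to $\epsilon^2T^2/L$ and then applies FISTA-G. This way of concatenating two methods is taken from \cite{LPR}.

\begin{algorithm}[ht]
\caption{Main algorithm for problem \eqref{prob}.}\label{alg:main}
\begin{algorithmic}[1]
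\State \textbf{Input:} $x_0$ and $\epsilon>0$.
\For{$T=1,2,4,\dots$}
\State Set $\bar x\gets\textsc{stage}(x_0,T,\epsilon^2T^2/L)$.
\State Obtain $x$ by running FISTA-G from $\bar x$ with $K=17T$.
\State \textbf{if} $\chi(x)\le\epsilon$ \textbf{then return} $x$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Reducing the objective error (Algorithm~\ref{alg:stage})}

A stage with integer horizon $T\ge1$ and target $\delta>0$ uses the parameters
\begin{equation}\label{params}
\theta:=\frac\delta T,\qquad\tau:=2048\,\theta,\qquad\rho:=2T\sqrt{\frac\theta L},\qquad\sigma:=\frac L{T^3}+\frac{160\,(M^2\theta^\nu)^{1/(2+\nu)}}{T^2}.
\end{equation}
For $\beta>0$, define
\[
\psi(z):=\frac\sigma2\|z\|^2+\sum_i\kappa([z]_i),\qquad\phi_\beta:=\beta r+\psi,\qquad D_\beta:=D_{\phi_\beta}.
\]
The map $v\mapsto w=\nabla\phi_\beta^*(v)$ is a group-wise shrinkage. If $\|[v]_i\|\le\beta\lambda_i$, then $[w]_i=0$. Otherwise $[w]_i$ is the positive multiple of $[v]_i$ whose norm $m$ solves
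\[
\sigma m+\frac{\tau m}{\rho(\rho+m)}=\|[v]_i\|-\beta\lambda_i ,
\]
which is a quadratic equation. We use the same symbol for this map on any union of groups.

The stage has epochs $k=0,\dots,T-1$. With $A_k:=(k/T)^3$ and $a_k:=A_{k+1}-A_k$, epoch $k$ works with
\[
y_k(z):=\frac{A_kx_k+a_kz}{A_{k+1}}\qquad\text{and}\qquad h_k(z):=A_{k+1}f(y_k(z)).
\]
It takes approximate proximal steps on $h_k+a_kr$ whose lengths add up to one. The variable $\ell$ is the length that remains, and $n_0$ denotes the number of nonzero groups of $x_0$.

\begin{algorithm}[ht]
\caption{$\textsc{stage}(x_0,T,\delta)$.}\label{alg:stage}
\begin{algorithmic}[1]
\State Set $\beta\gets12/T^3$ and $v\gets\beta g_0+\nabla\psi(x_0)$, with $g_0$ from Lemma~\ref{lem:pg}(ii).
\For{$k=0,\dots,T-1$}
\State Set $\ell\gets1$ and $x_{k+1}\gets0$.
\While{$\ell>0$}
\State Set $w\gets\nabla\phi_\beta^*(v)$.
\State Let $\I$ be the union of the groups with $\|[w]_i\|\ge\rho$, and let $\J$ be its complement.
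\State \textbf{if} $5T$ passes are complete in this stage, or $\I$ has more than $n_0+T$ groups, \textbf{then return} $x_0$.\label{line:abort}
\State Obtain $(t,u)$ from Algorithm~\ref{alg:step}.
\State Set $v\gets v-t\nabla h_k(u)$, \ $\beta\gets\beta+ta_k$, \ $x_{k+1}\gets x_{k+1}+t\,y_k(u)$, \ and $\ell\gets\ell-t$.
\EndWhile
\EndFor
\State \textbf{return} $x_T$.
\end{algorithmic}
\end{algorithm}

\subsection{Computing a reduced-space step (Algorithm~\ref{alg:step})}\label{sec:step}

Let $g:=\nabla h_k(w)$, $H:=\nabla^2h_k(w)$, and $b:=g_\I+a_k\nabla_\I r(w)$. For $t\in[0,1]$, put
\[
\beta_t:=\beta+ta_k,\qquad K_t:=\nabla^2_{\I\I}\phi_{\beta_t}(w),\qquad Q_t:=K_t+tH_{\I\I}\succeq\sigma I .
\]
The trial point $u(t):=w+d$ comes from a Newton step on $\I$, a shrinkage step on $\J$, and a correction on $\I$:
\begin{equation}\label{trial}
\begin{aligned}
\hat d&:=-tQ_t^{-1}b,\\
d_\J&:=\nabla\phi_{\beta_t}^*(\tilde v)-w_\J,\quad\text{where }\tilde v:=v_\J-tg_\J-tH_{\J\I}\hat d,\\
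d_\I&:=\hat d-tQ_t^{-1}H_{\I\J}d_\J .
\end{aligned}
\end{equation}
Empty blocks are omitted. The size of the step is measured by $\Gamma(t):=D_\beta(u(t),v)$. Note that $u(0)=w$ and $\Gamma(0)=0$.

\begin{algorithm}[ht]
\caption{Computing $(t,u)$ in Algorithm~\ref{alg:stage}.}\label{alg:step}
\begin{algorithmic}[1]
\State \textbf{if} $\Gamma(\ell)\le\theta$ \textbf{then return} $(\ell,u(\ell))$. \Comment{a \emph{full} iteration}
\State Set $t_-\gets0$ and $t_+\gets\ell$.
\Loop
\State Set $t\gets(t_-+t_+)/2$.
\State \textbf{if} $\theta/2\le\Gamma(t)\le\theta$ \textbf{then return} $(t,u(t))$. \Comment{a \emph{short} iteration}
\State \textbf{if} $\Gamma(t)<\theta/2$ \textbf{then} $t_-\gets t$ \textbf{else} $t_+\gets t$.
\EndLoop
\end{algorithmic}
\end{algorithm}

One factorization serves all trials. Indeed, $Q_t=Q_0+tC$ with $C:=H_{\I\I}+a_k\nabla^2_{\I\I}r(w)\succeq0$. In $O(|\I|^3)$ operations one finds $V$ such that $V^TQ_0V=I$ and $V^TCV$ is tridiagonal. Each trial then costs two Hessian-vector products and $O(|\I|^2+n)$ further operations.

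\section{Analysis}\label{sec:analysis}

We prove the main complexity bound in Section~\ref{sec:complexity}, refine it for bounded level sets in Section~\ref{sec:level}, and give lower bounds in Section~\ref{sec:lower}.

\subsection{Complexity result}\label{sec:complexity}

We first fix one stage. Since $a_k\le3(k+1)^2/T^3$ and $a_k/A_{k+1}\le3/(k+1)$, Assumption~\ref{ass} gives
\begin{equation}\label{hk}
0\preceq\nabla^2h_k\preceq\hat LI\ \text{ with }\hat L:=\frac{9L}{T^2},\qquad\|\nabla^2h_k(z)-\nabla^2h_k(z')\|\le\frac{27M}{T^{2+\nu}}\|z-z'\|^\nu .
\end{equation}
During epoch $k$ we have $(k^3+12)/T^3\le\beta\le13$. Because $3k^2+3k+1\le k^3+12$ for every integer $k\ge0$, it follows that $\beta_t\le2\beta$.

The first lemma shows that a trial step of size at most $\theta$ is an accurate proximal step.

\begin{lemma}\label{lem:accuracy}
Let $t\in[0,1]$ satisfy $\Gamma(t)\le\theta$. Then $u:=u(t)$ and $v^+:=v-t\nabla h_k(u)$ satisfy $D_{\beta_t}(u,v^+)\le\theta/4$.
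\end{lemma}

\begin{proof}
Write $v=\beta\xi+\nabla\psi(w)$ with $\xi\in\partial r(w)$. Then
\begin{equation}\label{split}
\Gamma(t)=\frac\sigma2\|d\|^2+\sum_i\Gamma_i,\qquad\Gamma_i:=\beta\big(\lambda_i\|[u]_i\|-[\xi]_i^T[u]_i\big)+D_\kappa([u]_i,\nabla\kappa([w]_i)),
\end{equation}
and every term is nonnegative. Let $\hat v:=v-t(g+Hd)$ and $\gamma_i:=\beta_t\lambda_i\|\cdot\|+\kappa$. Applying \eqref{subadd} to the decomposition $v^+=(\sigma u+v^+-\hat v)+(\hat v-\sigma u)$ gives
\begin{equation}\label{three}
D_{\beta_t}(u,v^+)\le\frac{\|v^+-\hat v\|^2}{2\sigma}+\sum_iD_{\gamma_i}\big([u]_i,[\hat v-\sigma u]_i\big).
\end{equation}
We bound the right-hand side in three parts.

\smallskip\noindent\textbf{Part 1: the Taylor error.} By \eqref{hk}, $\|v^+-\hat v\|\le27MT^{-2-\nu}\|d\|^{1+\nu}$. By \eqref{split}, $\|d\|^2\le2\theta/\sigma$. The choice of $\sigma$ in \eqref{params} now gives
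\[
\frac{\|v^+-\hat v\|^2}{2\sigma}\le\frac{2\cdot27^2M^2\theta^\nu}{(T^2\sigma)^{2+\nu}}\,\theta\le\frac{1458}{160^2}\,\theta\le\frac\theta{16}.
\]

\smallskip\noindent\textbf{Part 2: groups in $\I$.} From \eqref{trial}, $Q_td_\I=-tb-tH_{\I\J}d_\J$. Since $v_\I=\nabla_\I\phi_\beta(w)$, this rearranges to $\hat v_\I=\nabla_\I\phi_{\beta_t}(w)+K_td_\I$. Thus each group in $\I$ satisfies
\[
[\hat v-\sigma u]_i=\nabla\gamma_i([w]_i)+\nabla^2\gamma_i([w]_i)[d]_i .
\]
Because $\beta_t\le2\beta$, we have $D_{\gamma_i}([u]_i,\nabla\gamma_i([w]_i))\le2\Gamma_i\le\tau/1024$. By Lemma~\ref{lem:newton}, these groups contribute to \eqref{three} at most
\[
64\sum_i\frac{(2\Gamma_i)^2}\tau\le\frac{256\,\theta^2}\tau=\frac\theta8 .
\]

\smallskip\noindent\textbf{Part 3: groups in $\J$.} From \eqref{trial},
\[
\hat v_\J=\tilde v+e,\qquad e:=-Sd_\J,\qquad S:=tH_{\J\J}-t^2H_{\J\I}Q_t^{-1}H_{\I\J}.
\]
The matrix $S$ is a Schur complement of the positive semidefinite matrix $tH+\operatorname{diag}(K_t,0)$, so $0\preceq S\preceq\hat LI$. By the definition of $d_\J$, the vector $[\tilde v]_i-\sigma[u]_i-\nabla\kappa([u]_i)$ is a subgradient of $\beta_t\lambda_i\|\cdot\|$ at $[u]_i$. By \eqref{subadd}, the contribution of group $i$ is therefore at most $D_\kappa([u]_i,\nabla\kappa([u]_i)+[e]_i)$.

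On these groups $\|[w]_i\|<\rho$, so Lemma~\ref{lem:kernel}(i) and \eqref{omega2} give $\|[d]_i\|^2\le12\rho^2\Gamma_i/\tau$. Hence $\|d_\J\|^2\le12\rho^2\theta/\tau\le\rho^2$ and $\rho+\|[u]_i\|\le3\rho$. Since $\hat L\rho^2=36\theta$, we get $\|[e]_i\|(\rho+\|[u]_i\|)\le108\theta\le\tau/2$. By Lemma~\ref{lem:kernel}(ii), these groups contribute at most
\[
\frac{9\rho^2\hat L^2\|d_\J\|^2}\tau\le108\Big(\frac{36}{2048}\Big)^2\theta\le\frac\theta{16}.
\]
The three bounds add up to $\theta/4$.
\end{proof}

Let $E$ be the value of $D_\beta(x_*,v)$ at the start of the stage. The next lemma shows that $E$ controls both the final error and the number of short iterations.

\begin{lemma}\label{lem:potential}
Throughout the stage, $D_\beta(x_*,v)\le E+\delta/4$, and at most $(4E+\delta)/\theta$ short iterations occur. If all epochs are completed, then $\Delta(x_T)\le E+\delta/4$.
\end{lemma}

\begin{proof}
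Consider an iteration of epoch $k$, and put $y:=y_k(u)$. The definitions of $\beta_t$ and $v^+$ give the identity
\[
D_{\beta_t}(x_*,v^+)-D_{\beta_t}(u,v^+)=D_\beta(x_*,v)-\Gamma(t)+t\big[a_kr(x_*)-a_kr(u)+\nabla h_k(u)^T(x_*-u)\big].
\]
By convexity, $a_kr(u)\ge A_{k+1}r(y)-A_kr(x_k)$ and
\[
\nabla h_k(u)^T(x_*-u)\le h_k(x_*)-h_k(u)\le A_kf(x_k)+a_kf(x_*)-A_{k+1}f(y).
\]
So the bracket is at most $A_k\Delta(x_k)-A_{k+1}\Delta(y)$. Define
\[
P:=D_\beta(x_*,v)+\ell A_k\Delta(x_k)+A_{k+1}\sum_jt_j\Delta(y_k(u_j)),
\]
where the sum is over the pairs $(t_j,u_j)$ accepted so far in epoch $k$. All terms of $P$ are nonnegative. By the above and Lemma~\ref{lem:accuracy}, an iteration replaces $P$ by a value at most $P-\Gamma(t)+\theta/4$.

Thus a short iteration lowers $P$ by at least $\theta/4$. A full iteration raises it by at most $\theta/4$ and ends the epoch, so it occurs at most $T$ times. At the end of an epoch $\sum_jt_j=1$, and convexity gives $\Delta(x_{k+1})\le\sum_jt_j\Delta(y_k(u_j))$. Hence $P$ does not increase when the next epoch begins.

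Initially $P=E$, since $A_0=0$. After $N$ short iterations, we therefore have $0\le P\le E+\delta/4-N\theta/4$. All claims follow, using $A_T=1$ for the last.
\end{proof}

We next verify that the search terminates quickly.

\begin{lemma}\label{lem:search}
Each call to Algorithm~\ref{alg:step} ends after $O\big(\log(1+T+E/\delta+\|\lambda\|^2/(L\delta))\big)$ trials.
\end{lemma}

\begin{proof}
Put $\Omega:=\sqrt{2(E+\delta)/\sigma}$ and $G:=2\|\lambda\|+2L\Omega$. The function $\phi_\beta$ is $\sigma$-strongly convex. By Lemma~\ref{lem:potential}, applied to the iterations already completed, the current $w$ and all accepted points $u$ lie within $2\Omega$ of $x_*$. Since $A_0=0$, the point $y_k(w)$ is a convex combination of these points. Subgradients of $r$, including $-\nabla f(x_*)$, have norm at most $\|\lambda\|$, and $a_k\le1$. Hence $\|g\|\le G$ and $\|b\|\le G$.

The matrix $tQ_t^{-1}$ and its derivative $Q_t^{-1}Q_0Q_t^{-1}$ have norm at most $1/\sigma$. Also $\|H\|\le\hat L\le9T\sigma$. So, as functions of $t\in[0,1]$, $\hat d$ is $(G/\sigma)$-Lipschitz and $\tilde v$ is $(19TG)$-Lipschitz. By strong convexity, $\nabla\phi_\beta^*(v)$ is $(1/\sigma)$-Lipschitz in $v$ and $(\|\lambda\|/\sigma)$-Lipschitz in $\beta$. Thus $d_\J$ is $(20TG/\sigma)$-Lipschitz, and it vanishes at $t=0$. The last line of \eqref{trial} then shows that $u(t)$ is $U$-Lipschitz with $U:=400T^2G/\sigma$.

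The gradient of $\psi$ has Lipschitz constant $\sigma+\tau/\rho^2\le513T\sigma$. Within distance $U$ of $w$, the subgradients of $D_\beta(\cdot,v)$ therefore have norm at most $26\|\lambda\|+513T\sigma U$. So $\Gamma$ has a Lipschitz constant $L_\Gamma=O(T^5G^2/\sigma)$.

The bisection maintains $\Gamma(t_+)-\Gamma(t_-)>\theta/2$, which forces $t_+-t_->\theta/(2L_\Gamma)$. It thus stops after $O(\log(2+L_\Gamma/\theta))$ trials. Finally, $\sigma\ge L/T^3$ gives
\[
\frac{G^2}{\sigma\theta}\le\frac{8T^4\|\lambda\|^2}{L\delta}+16T^7\Big(1+\frac E\delta\Big).\qedhere
\]
\end{proof}

It remains to bound $E$. This is where the linear growth of $\kappa$ is used.

\begin{lemma}\label{lem:stage}
For $q\in[1,2]$, define
\[
X:=\frac{LR_q^2}{\delta\,T^{1+2/q}}\qquad\text{and}\qquad Y:=\frac{MR^{2+\nu}}{\delta\,T^{2+3\nu/2}}.
\]
Then
\begin{equation}\label{Ebound}
E/\delta\le2048X^{q/2}+4X+80Y^{2/(2+\nu)}.
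\end{equation}
If $\max\{X,Y\}\le2^{-26}$, then Algorithm~\ref{alg:stage} does not stop in Line~\ref{line:abort}, and its output satisfies $\Delta(x_T)\le\delta$.
\end{lemma}

\begin{proof}
By \eqref{subadd}, Lemma~\ref{lem:pg}(ii), and Lemma~\ref{lem:kernel}(i),
\[
E\le\frac{3LR^2}{T^3}+\frac\sigma2R^2+2\tau(R_q/\rho)^q .
\]
From \eqref{params} we have
\[
(2R_q/\rho)^q=TX^{q/2},\qquad\frac{LR^2}{T^3}\le\delta X,\qquad\frac{(M^2\theta^\nu)^{1/(2+\nu)}R^2}{T^2}=\delta Y^{2/(2+\nu)}.
\]
Substitution gives \eqref{Ebound}.

Now let $\max\{X,Y\}\le2^{-26}$, so that $E\le3\delta/4$. Consider the stage with Line~\ref{line:abort} deleted. By Lemmas~\ref{lem:potential} and~\ref{lem:search}, it finishes after $T$ full iterations and at most $4T$ short ones. Moreover, $\Delta(x_T)\le\delta$, and $D_\beta(x_*,v)\le\delta$ throughout.

It remains to count the groups in $\I$. At most $n_0$ of them have $[x_0]_i\ne0$. At most $(2R_q/\rho)^q\le T/2$ have $[x_0]_i=0$ and $\|[x_*]_i\|\ge\rho/2$. Each of the others has $\|[x_*]_i\|<\rho/2$ and $\|[w]_i\|\ge\rho$, hence $\|[x_*-w]_i\|\ge(\rho+\|[w]_i\|)/4$. By Lemma~\ref{lem:kernel}(i) and \eqref{omega}, such a group contributes at least $\tau\omega(1/4)\ge\tau/40$ to $D_\beta(x_*,v)$. There are thus at most $40\delta/\tau\le T/2$ of them. So neither test in Line~\ref{line:abort} is ever triggered.
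\end{proof}

We are ready for the main theorem.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, let $\epsilon>0$, and define
\[
T_\epsilon:=\max\bigg\{1,\ \min_{q\in[1,2]}\Big(\frac{LR_q}\epsilon\Big)^{\frac{2q}{3q+2}},\ \Big(\frac{LMR^{2+\nu}}{\epsilon^2}\Big)^{\frac2{8+3\nu}}\bigg\}.
\]
Algorithm~\ref{alg:main} returns $x$ with $\chi(x)\le\epsilon$ after at most $10^4\,T_\epsilon$ iterations. Each iteration other than a PG step uses two gradients, the Hessian at one point, one factorization over at most $n_0+182\,T_\epsilon$ groups, and $O(\log(1+T_\epsilon+\|\lambda\|/\epsilon))$ trials of the form \eqref{trial}.
\end{theorem}

\begin{proof}
Fix $q$ attaining the minimum. For $\delta=\epsilon^2T^2/L$, the quantities in Lemma~\ref{lem:stage} satisfy
\begin{equation}\label{XY}
X\le(T_\epsilon/T)^{3+2/q}\qquad\text{and}\qquad Y\le(T_\epsilon/T)^{4+3\nu/2}.
\end{equation}
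Both exponents lie in $[4,6]$, and $91^4>2^{26}$. So if $T\ge91T_\epsilon$, then $\Delta(\bar x)\le\delta$, and Lemma~\ref{lem:fistag} gives $\chi(x)^2\le264L\delta/(17T)^2\le\epsilon^2$.

Every horizon used is therefore below $182T_\epsilon$, and the horizons sum to less than $364T_\epsilon$. Horizon $T$ takes at most $1+5T+(17T+1)\le24T$ iterations, which proves the iteration bound. Line~\ref{line:abort} enforces the bound on the number of groups. Finally, \eqref{Ebound} and \eqref{XY} give $E/\delta=O(T_\epsilon^6)$ in every stage, and $L\delta\ge\epsilon^2$. Lemma~\ref{lem:search} then bounds the number of trials.
\end{proof}

Taking $q=1$ and $\nu=1$ gives \eqref{headline}. The order $\epsilon^{-2/5}$ persists for all $\nu\ge2/3$, and the exponent is below $1/2$ for every $\nu>0$. With no modulus of continuity for the Hessian ($\nu=0$ and $M=L$), the choice $q=2$ recovers the first-order bound $O(1+(LR/\epsilon)^{1/2})$.

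The gain can carry over to arithmetic cost. Consider logistic regression with a dense $N\times n$ data matrix, groups of bounded size, and $x_0=0$. Forming and factoring the reduced matrices takes on the order of $NT_\epsilon^2+T_\epsilon^3$ operations. Once $n\ge T_\epsilon^3$, an iteration thus costs no more than a logarithmic number of gradients.

\subsection{Bounded level sets}\label{sec:level}

When the level set $\mathcal L:=\{x:F(x)\le F(x_0)\}$ is bounded, the term involving $M$ can be sharpened. To do so, we replace FISTA-G by recursive regularization \cite{AZ,LOZ}, with tolerances chosen to balance the cases $q=1$ and $q=2$ of Lemma~\ref{lem:stage}. If $f\ge0$, one may take $B=2F(x_0)/\min_i\lambda_i$ below.

\begin{theorem}\label{thm:level}
Suppose that a bound $B$ on the $\|\cdot\|_{2,1}$-diameter of $\mathcal L$ is known, and let $0<\epsilon\le LB$. Then repeated calls to Algorithm~\ref{alg:stage}, followed by one PG step, find $x$ with $\chi(x)\le\epsilon$ in
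\[
O\Big((LB/\epsilon)^{2/5}+(MB^{1+\nu}/\epsilon)^{2/(4+3\nu)}\Big)\quad\text{iterations.}
\]
\end{theorem}

\begin{proof}
It suffices to reach $\chi(x)=O(\epsilon)$ and then rescale $\epsilon$. Let $Z:=LB/\epsilon$, $m:=\lceil\log_4Z\rceil$, and $j_*:=\frac15\log_4Z$. For $j=0,\dots,m$, define
\[
\mu_j:=4^j\epsilon/B,\qquad\epsilon_j:=\big(2^{-j/2}+2^{-|j-j_*|/2}\big)\epsilon,\qquad\delta_j:=\epsilon_j^2/(2\mu_j).
\]
Then $L\le\mu_m\le4L$, $\sum_j\epsilon_j=O(\epsilon)$, and $\epsilon_{j-1}\le\sqrt2\,\epsilon_j$. Starting from $z_{-1}:=x_0$, $F_{-1}:=F$, and $\mu_{-1}:=0$, let
\[
F_j:=F_{j-1}+\tfrac12(\mu_j-\mu_{j-1})\|\cdot-z_{j-1}\|^2 .
\]
The function $F_j$ is $\mu_j$-strongly convex, with minimizer $z_j^*$. Its smooth part satisfies Assumption~\ref{ass} with constants $5L$, $M$, and $\nu$. Run a stage on $F_j$ from $z_{j-1}$ with target $\delta_j$ and a horizon $T_j$, specified below, that guarantees this target. Let $z_j$ be whichever of the output and $z_{j-1}$ has the smaller value of $F_j$. Strong convexity gives $\|z_j-z_j^*\|\le\epsilon_j/\mu_j$.

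\smallskip\noindent\textbf{Cost.} By induction, $F_j(z_j^*)\le F_j(z_j)\le F_j(z_{j-1})=F_{j-1}(z_{j-1})\le F(x_0)$. Since $F\le F_j$, all these points lie in $\mathcal L$. For $j\ge1$, comparing $F_j(z_j^*)$ with $F_j(z_{j-1}^*)$ gives $\|z_{j-1}-z_j^*\|\le\|z_{j-1}-z_{j-1}^*\|$. Together with $B\le\epsilon_0/\mu_0$, this shows for all $j\ge0$ that
\[
\|z_{j-1}-z_j^*\|_{2,1}\le B\qquad\text{and}\qquad\|z_{j-1}-z_j^*\|\le6\epsilon_j/\mu_j .
\]
Let $T_j$ be the least horizon for which these bounds imply the condition of Lemma~\ref{lem:stage} with $q=1$ or with $q=2$. Then
\[
T_j=O\Big(1+\min\big\{(LB^2/\delta_j)^{1/3},(L/\mu_j)^{1/2}\big\}+\big(M\epsilon_j^\nu/\mu_j^{1+\nu}\big)^{2/(4+3\nu)}\Big).
\]
For $j\le j_*$ we have $LB^2/\delta_j\le2Z^{6/5}2^{-(j_*-j)}$. For $j\ge j_*$ we have $(L/\mu_j)^{1/2}=Z^{2/5}2^{-(j-j_*)}$. Also $M\epsilon_j^\nu/\mu_j^{1+\nu}\le2\cdot4^{-j}MB^{1+\nu}/\epsilon$ and $m+1=O(Z^{2/5})$. Summing the geometric series gives the stated bound.

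\smallskip\noindent\textbf{Accuracy.} Let $x:=z_m+s$, where $s$ is the PG step for $F_m$ at $z_m$ with parameter $1/(5L)$. The standard descent inequality for PG steps gives $\frac{5L}2\|s\|^2\le\delta_m$, so $\|s\|\le\epsilon_m/\mu_m$. By Lemma~\ref{lem:pg}(i), $\dist(0,\partial F_m(x))\le10L\|s\|\le10\epsilon_m$. Since $\|z_l-z_{l-1}\|\le7\epsilon_l/\mu_l$, we have $\|x-z_{j-1}\|\le8\sum_{l\ge j}\epsilon_l/\mu_l$. Therefore
\[
\chi(x)\le10\epsilon_m+\sum_{j=0}^m(\mu_j-\mu_{j-1})\|x-z_{j-1}\|\le10\epsilon_m+8\sum_{l=0}^m\epsilon_l=O(\epsilon).\qedhere
\]
\end{proof}

\subsection{Lower bounds}\label{sec:lower}

Let $x_0=0$. Active-set methods free a zero group only after seeing its optimality condition violated. To formalize this, put $\W_0:=\emptyset$ and
\[
\W_{j+1}:=\W_j\cup\big\{i:\|[\nabla f(y)]_i\|>\lambda_i\text{ for some $y$ supported on the groups in }\W_j\big\}.
\]
We call a method a \emph{subspace method} if there is an integer $c_0$ such that, for quadratic $f$, its output after $N$ iterations is supported on $\W_{c_0N}$. No limit is placed on the work done inside a subspace. The PG method, FISTA, FISTA-G, and \texttt{FaRSA-Group} qualify with $c_0=1$. So does the working-set method that adds all violating groups and then minimizes exactly.

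Our methods qualify with $c_0=2$. To see this, suppose that all accepted points are supported on $\W_j$ and that $\|[v]_i\|\le\beta\lambda_i$ for $i\notin\W_j$. This holds at the start of a stage whose initial point is supported on $\W_j$. Then $w$ is supported on $\W_j$. For quadratic $f$, the vector $g_\J+H_{\J\I}\hat d$ is a block of $a_k\nabla f$ at a point supported on $\W_j$. So $u$ is supported on $\W_{j+1}$, and after the update the supposition holds with $j+2$ in place of $j$.

The instances below adapt the classical chain functions of \cite{ASS,CDHS,Nes}.

\begin{theorem}\label{thm:lower}
Let $L,B>0$, let $N\ge1$ be an integer, and put $n:=N+1$. In each case below there is an instance of \eqref{prob} in $\R^n$ that satisfies Assumption~\ref{ass}, whose level set $\mathcal L$ has $\|\cdot\|_{2,1}$-diameter at most $B$, and that has the stated property.
\begin{itemize}
\item[(i)] The function $f$ is quadratic and the groups are singletons, with any prescribed common weight. Every $x$ supported on $\W_N$ satisfies
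\[
\chi(x)\ge\frac{LB}{24\,n^{5/2}}\qquad\text{and}\qquad\chi(x)\ge\frac{LR_q}{4\,n^{3/2+1/q}}\quad\text{for all }q\in[1,2].
\]
\item[(ii)] The function $f$ is quadratic and there is one group. Let $x$ be built from $0$ by linear combinations, proximal maps of $r$, and at most $N$ gradients or Hessian-vector products. Then $\chi(x)\ge LB/(48n^2)$.
\item[(iii)] There is one group, and $\nu\in[0,1]$ and $M\in(0,L/B^\nu]$ are prescribed. Let $x$ be built from $0$ by linear combinations, proximal maps of $r$, and evaluations of $\nabla f$ and $\nabla^2f$ at no more than $N$ points. Allow also any number of products and nonsingular solves with linear combinations of the identity, the evaluated Hessians, and outer products of vectors already built. Then $\chi(x)\ge MB^{1+\nu}/(1152\,n^{2+3\nu/2})$.
\end{itemize}
\end{theorem}

\begin{proof}
Write $x^{(i)}$ for the coordinates of $x$, put $x^{(n+1)}:=0$, and let $t_i:=x^{(i)}-x^{(i+1)}$. The map $x\mapsto(t_i)$ has norm at most $2$. For $c>0$, define
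\[
f_0(x):=\sum_{i=1}^n\big(\varphi(t_i)-\varphi'(c)t_i\big)=\sum_{i=1}^n\varphi(t_i)-\varphi'(c)x^{(1)} .
\]
In (i) and (ii), let $\varphi(t):=Lt^2/8$. In (iii), let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t):=\frac M8c^\nu\min\{|t|/c,1\}$. In every case we will have $F\ge f_0$ and $F(0)=0$. We use three facts.

First, if $y$ is supported on the first $j$ coordinates, then $\nabla f_0(y)$ is supported on the first $j+1$.

Second, if $x^{(n)}=0$, then $\mathbf 1^T\nabla f_0(x)=\varphi'(x^{(n)})-\varphi'(c)=-\varphi'(c)$.

Third, every $x\in\mathcal L$ has $|x^{(i)}|\le3cn$ for all $i$. Indeed, let $\bar t$ be the mean of the $|t_i|$. Since $\varphi$ is even and $f_0(x)\le0$, Jensen's inequality gives $\varphi(\bar t)\le\varphi'(c)\bar t$. On the other hand, $\varphi'$ is convex on $[0,\infty)$, so $\varphi(t)\ge\varphi'(c)(t^2-c^2)/(2c)>\varphi'(c)t$ for $t>3c$. Hence $\bar t\le3c$, and $|x^{(i)}|\le n\bar t\le3cn$. In particular, a solution exists.

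\smallskip\noindent\textbf{Part (i).} Let $\lambda_1$ be the common weight, $c:=B/(6n^2)$, and $f(x):=f_0(x)-\lambda_1\mathbf 1^Tx$. Then $F(x)=f_0(x)+\lambda_1\sum_i(|x^{(i)}|-x^{(i)})$, and the third fact gives the diameter bound. The solution has $x_*^{(i)}=c(n+1-i)$, so $R_q\le cn^{1+1/q}$. By the first fact and induction, $\W_j\subseteq\{1,\dots,j\}$, so $x^{(n)}=0$. Every element of $\partial F(x)$ is componentwise at most $\nabla f_0(x)$. The second fact now gives $\chi(x)\ge\varphi'(c)/\sqrt n=Lc/(4\sqrt n)$, which implies both bounds.

\smallskip\noindent\textbf{Parts (ii) and (iii).} Let $f:=f_0$, $c:=B/(6n^{3/2})$, and $\lambda_1:=\varphi'(c)/(2\sqrt n)$. The third fact gives the diameter bound. By the second, $x^{(n)}=0$ implies
\[
\chi(x)\ge\|\nabla f(x)\|-\lambda_1\ge\varphi'(c)/(2\sqrt n).
\]
With one group, proximal maps of $r$ only rescale their argument.

In (ii), the Hessian is tridiagonal. Each gradient or Hessian-vector product thus extends the support by at most one coordinate, so $x^{(n)}=0$. The bound follows from $\varphi'(c)=Lc/4$.

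In (iii), $\varphi''$ is $\nu$-H\"older with constant $M/8$. Hence $\nabla^2f$ is $\nu$-H\"older with constant $M$, and $\nabla^2f\preceq\frac12Mc^\nu I\preceq LI$. We claim that, after $j$ evaluations, all vectors are supported on the first $j$ coordinates and all evaluated Hessians vanish outside their leading $j\times j$ blocks. An evaluation raises $j$ by at most one, by the first fact and $\varphi''(0)=0$. The permitted matrices, and hence their inverses, preserve the span of the first $j$ coordinates. This proves the claim, so $x^{(n)}=0$. The bound follows from $\varphi'(c)=Mc^{1+\nu}/16$.
\end{proof}

By part (i), the term involving $R_q$ in Theorem~\ref{thm:main} is optimal among subspace methods, up to an absolute constant, for each $q\in[1,2]$. By part (ii), linear-span first-order methods cannot attain it for $q=1$. Part (iii) with $\nu=0$ shows that methods of that type need some modulus of continuity for the Hessian to get below $\epsilon^{-1/2}$.

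On a problem with one group, our methods use only the operations of part (iii), with $O(1)$ evaluations per iteration. Among subspace methods of this kind, and for fixed positive $L$, $M$, and $B$, Theorems~\ref{thm:level} and~\ref{thm:lower} therefore show that the optimal iteration complexity has the exact order
\[
\epsilon^{-\max\{2/5,\ 2/(4+3\nu)\}}\qquad\text{for every }\nu\in[0,1].
\]
By Lemma~\ref{lem:pg}(i), the same order holds for the measure of \cite{CDR} with any fixed PG parameter.

\section{Conclusion}\label{sec:conclusion}

Combining group-wise shrinkage with reduced-space Newton steps yields an $\epsilon$-stationary point of \eqref{prob} in $O(\epsilon^{-2/5})$ iterations when the Hessian is Lipschitz continuous (Theorem~\ref{thm:main}). This improves on the $O(\nG\epsilon^{-(2+p)})$ bound of \cite{CDR} and on the $O(\epsilon^{-1/2})$ bound of accelerated first-order methods. No subspace method has a smaller exponent (Theorem~\ref{thm:lower}).

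The upper bounds are for a new method, not for \texttt{FaRSA-Group}. Unlike that method, ours needs global smoothness constants as input and solves its reduced systems exactly. The $\epsilon^{-2/5}$ lower bound does not cover methods, such as interior-point methods, that free all groups from the start. We have not optimized the constants, studied local convergence, or run numerical tests.

\appendix
\section{Proofs}\label{app}

\noindent\textbf{Proof of Lemma~\ref{lem:pg}.}
(i) If $p\in\partial F(x)$, then $x=\prox_{\alpha r}(x-\alpha\nabla f(x)+\alpha p)$. Nonexpansiveness gives $\|s\|\le\alpha\|p\|$. The second bound holds because $\nabla f(x+s)-\nabla f(x)-s/\alpha\in\partial F(x+s)$.

(ii) Let $x^+:=x_0+s(x_0,1/L)$ and $g_*:=-\nabla f(x_*)$. Then $g_0\in\partial r(x^+)$ and $g_*\in\partial r(x_*)$. Since $r$ is a norm, both vectors lie in $\partial r(0)$, with $g_*^Tx_*=r(x_*)$ and $g_*^Tx^+\le r(x^+)=g_0^Tx^+$. Hence
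\[
r(x_*)-g_0^Tx_*\le(g_*-g_0)^T(x_*-x^+)\le\frac1{4L}\|g_*-g_0+L(x_*-x^+)\|^2 .
\]
The last vector equals $L(x_*-x_0)-(\nabla f(x_*)-\nabla f(x_0))$. Its norm is at most $LR$, because $0\preceq\nabla^2f\preceq LI$. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:kernel}.}
The gradient $\nabla\kappa(z)=\tau z/(\rho(\rho+\|z\|))$ is continuously differentiable and has norm at most $\tau/\rho$. Its Jacobian has the eigenvalue $\tau/(\rho+\|z\|)^2$ along $z$, and the eigenvalue $\tau/(\rho(\rho+\|z\|))$ on the orthogonal complement. Therefore
\[
D_\kappa(z,\nabla\kappa(w))\ge\int_0^1\frac{(1-s)\,\tau\|z-w\|^2}{(\rho+\|w\|+s\|z-w\|)^2}\,ds=\tau\,\omega\Big(\frac{\|z-w\|}{\rho+\|w\|}\Big).
\]
With $t:=\|z-w\|/\rho$, the bounds on the gradient and the Hessian also give $D_\kappa(z,\nabla\kappa(w))\le\tau\min\{2t,t^2/2\}\le2\tau t^q$. This proves (i).

For (ii), put $\varepsilon:=\|e\|(\rho+\|w\|)/\tau$. By (i) and \eqref{omega},
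\[
D_\kappa(w,\nabla\kappa(w)+e)=\sup_z\{e^T(z-w)-D_\kappa(z,\nabla\kappa(w))\}\le\tau\sup_{t\ge0}\{\varepsilon t-\omega(t)\}\le\tau\varepsilon^2,
\]
as claimed. \qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:newton}.}
Write $\gamma(z)=\bar\gamma(\|z\|)$. Then $\bar\gamma'(t)=\Lambda+\tau/\rho-\tau/(\rho+t)$, and
\begin{equation}\label{scalar}
\bar\gamma(t')-\bar\gamma(t)-\bar\gamma'(t)(t'-t)=\tau\,\omega\Big(\frac{t'-t}{\rho+t}\Big)\qquad\text{for }t,t'\ge0 .
\end{equation}
Put $m:=\|w\|$, $e:=w/m$, $b:=\rho+m$, and $c:=\bar\gamma'(m)$. Since $m\ge\rho$, we have $b\le2m$ and $c\ge\tau/b$. Write $u=u_1e+u_\perp$ with $e^Tu_\perp=0$, and set
\[
\zeta:=(\|u\|-m)/b\qquad\text{and}\qquad\eta:=\|u\|-u_1\ge0 .
\]
By \eqref{scalar}, $\vartheta\tau=\tau\omega(\zeta)+c\eta$. With \eqref{omega2}, this gives
\[
\zeta^2\le3\vartheta,\qquad|\zeta|\le0.1,\qquad c\eta\le\vartheta\tau,\qquad\eta\le\vartheta b .
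\]
Consequently,
\[
|u_1-m|=|b\zeta-\eta|\le2b\sqrt\vartheta\le4m\sqrt\vartheta\le0.2m\qquad\text{and}\qquad\|u_\perp\|^2=\eta(\|u\|+u_1)\le2.4\,m\eta .
\]
The linearized gradient $p:=\nabla\gamma(w)+\nabla^2\gamma(w)(u-w)$ is
\[
p=p_1e+\frac cm\,u_\perp,\qquad\text{where }p_1:=c+\frac{\tau(u_1-m)}{b^2}\ge c-\frac{2\tau\sqrt\vartheta}b\ge0.9c .
\]
Since $\gamma^*(p)=\sup_{t\ge0}\{\|p\|t-\bar\gamma(t)\}$, the gap splits into an angular and a radial term:
\[
D_\gamma(u,p)=\big(\|u\|\|p\|-u^Tp\big)+\sup_{t\ge0}\big\{\bar\gamma(\|u\|)-\bar\gamma(t)+\|p\|(t-\|u\|)\big\}.
\]

\smallskip\noindent\textit{The angular term.} We have $u^Tp\ge u_1p_1\ge0.72\,mc$. Because $0\le\tau/b^2\le c/m$,
\[
|cu_1/m-p_1|=(c/m-\tau/b^2)\,|u_1-m|\le4c\sqrt\vartheta .
\]
Hence
\[
\|u\|\|p\|-u^Tp\le\frac{\|u\|^2\|p\|^2-(u^Tp)^2}{2u^Tp}=\frac{\|u_\perp\|^2(cu_1/m-p_1)^2}{2u^Tp}\le\frac{2.4\cdot16}{1.44}\,c\eta\vartheta\le27\vartheta^2\tau .
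\]

\smallskip\noindent\textit{The radial term.} First,
\[
0\le\|p\|-p_1\le\frac{c^2\|u_\perp\|^2}{2m^2p_1}\le\frac{4c\eta}{3m}\le\frac{8\vartheta\tau}{3b}.
\]
Next, $\rho+\|u\|=b(1+\zeta)$, $\bar\gamma'(\|u\|)=c+\frac\tau b\cdot\frac\zeta{1+\zeta}$, and $p_1=c+\frac\tau b(\zeta-\eta/b)$. It follows that
\[
\varepsilon:=\frac{\big(\|p\|-\bar\gamma'(\|u\|)\big)(\rho+\|u\|)}\tau=(1+\zeta)\Big(\frac{b(\|p\|-p_1)}\tau-\frac\eta b\Big)+\zeta^2\in[-1.1\vartheta,\ 6\vartheta].
\]
By \eqref{scalar} and \eqref{omega}, the radial term is at most $\tau\sup_{t>-1}\{\varepsilon t-\omega(t)\}\le36\vartheta^2\tau$. The two terms add up to at most $63\vartheta^2\tau$. \qed

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. NeurIPS, 2018.
\bibitem{ASS} Y. Arjevani, O. Shamir, and R. Shiff. Oracle complexity of second-order methods for smooth convex optimization. \emph{Math. Program.}, 178, 2019.
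\bibitem{BT} A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. \emph{SIAM J. Imaging Sci.}, 2, 2009.
\bibitem{CDHS} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points II: First-order methods. \emph{Math. Program.}, 185, 2021.
\bibitem{CHJJS} Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin, and A. Sidford. Optimal and adaptive Monteiro--Svaiter acceleration. NeurIPS, 2022.
\bibitem{ball} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford, and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078.
\bibitem{CMMP} H. H. Chin, A. Madry, G. Miller, and R. Peng. Runtime guarantees for regression problems. arXiv:1110.1358.
\bibitem{CDR} F. E. Curtis, Y. Dai, and D. P. Robinson. A subspace acceleration method for minimization involving a group sparsity-inducing regularizer. arXiv:2007.14951.
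\bibitem{Deng} K. Deng. A semismooth Newton method for the proximal point equation in composite convex optimization. arXiv:2612.44569.
\bibitem{Doi} N. Doikov. Primal acceleration of Newton's method. arXiv:2608.21359.
\bibitem{DN} N. Doikov and Yu. Nesterov. Contracting proximal methods for smooth convex optimization. \emph{SIAM J. Optim.}, 30, 2020.
\bibitem{KG} D. Kovalev and A. Gasnikov. The first optimal acceleration of high-order methods in smooth convex optimization. NeurIPS, 2022.
\bibitem{Lan} G. Lan. Gradient sliding for composite optimization. \emph{Math. Program.}, 159, 2016.
\bibitem{LOZ} G. Lan, Y. Ouyang, and Z. Zhang. Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139.
\bibitem{LPR} J. Lee, C. Park, and E. K. Ryu. A geometric structure of acceleration and its role in making gradients small fast. NeurIPS, 2021.
\bibitem{Log} T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
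\bibitem{MBGM} D. Mart\'inez-Rubio, B. Bullins, C. Guzm\'an, and M. Molina. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
\bibitem{MS} R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. \emph{SIAM J. Optim.}, 23, 2013.
\bibitem{Nes} Yu. Nesterov. \emph{Lectures on Convex Optimization}. Springer, 2018.
\bibitem{NN} Yu. Nesterov and A. Nemirovskii. \emph{Interior-Point Polynomial Algorithms in Convex Programming}. SIAM, 1994.
\bibitem{NVV} T. T. A. Nghia, N. V. Vo, and K. V. H. Vu. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992.
\bibitem{Ouy} Y. Ouyang. An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball. arXiv:2609.10314.
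\bibitem{SS} M. V. Solodov and B. F. Svaiter. An inexact hybrid generalized proximal point algorithm and some new results on the theory of Bregman functions. \emph{Math. Oper. Res.}, 25, 2000.
\bibitem{Xiao} L. Xiao. Dual averaging methods for regularized stochastic learning and online optimization. \emph{J. Mach. Learn. Res.}, 11, 2010.
\bibitem{YL} M. Yuan and Y. Lin. Model selection and estimation in regression with grouped variables. \emph{J. R. Stat. Soc. B}, 68, 2006.
\bibitem{ZZST} Y. Zhang, N. Zhang, D. Sun, and K.-C. Toh. An efficient Hessian based algorithm for solving large-scale sparse group Lasso problems. arXiv:1712.05910.
\end{thebibliography}

\end{document}
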